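# On the Additivity of Retraining: Sharp Data Attribution Rates for Every Dataset, from Convex Models to Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influence functions and linear datamodels predict the effect of removing training samples by adding up one score per sample. Rubinstein and Hopkins found the error of such predictions for logistic regression with Gaussian features, when the dimension $d$ and the number $k$ of removed samples are much smaller than $\sqrt n$. We show that additivity requires neither random data, nor convexity, nor low dimension. On every dataset, smooth and stable training produces $r$-way interactions between samples of total squared size $O((d/n)^r)$, where $d\le n$ is an effective dimension. Removing $k\le n/2$ random samples moves the model by $O(\sqrt{kd}/n)$, and a sum of leave-one-out effects predicts the move up to $O(kd/n^2)$. No additive method does better in general. We also determine the worst-case rates of influence functions and the Newton step. The hypotheses hold for smooth deep networks in mean-field scaling trained by SGD. The constants then depend on the depth and the total step size, but not on the data, the input dimension or the widths.

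## 1 Introduction

Let $\hat\theta(w)$ be the result of training when sample $i\in[n]$ has weight $w_i$, and let $\hat\theta=\hat\theta(\mathbf 1)$. Place each sample in a drop-set $T$ independently with probability $p=k/n\le 1/2$, and define

$$\zeta_i=\frac{\mathbf 1_{i\in T}-p}{1-p},\qquad \hat\theta_T=\hat\theta(\mathbf 1-\zeta).$$

Thus $\hat\theta$ is trained on the loss $\frac1n\sum_i\ell_i$, and $\hat\theta_T$ on the loss $\frac1{n-k}\sum_{i\notin T}\ell_i$.

Most data attribution methods assume that $\hat\theta_T$, or a prediction made with it, is nearly an affine function of $\zeta$. Experiments support this assumption even for overparametrized models [KATL19] and deep networks [IPE+22]. These models can memorize single samples, so the classical argument that each sample is a small perturbation does not apply to them. Koh et al. [KATL19] and Saunshi et al. [SGBA23] asked for an explanation. We study the following form of their question:

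> *Why is retraining additive, and how large is the error of additivity when nothing is assumed about the distribution of the data?*

### 1.1 Data Attribution Models

We describe training by a system of equations $G(\theta,w)=0$. For empirical risk minimization (ERM), $G$ is the gradient of the weighted loss. For SGD, $\theta$ is the whole trajectory and $G=0$ lists the update rules. Let $J_w=\partial_\theta G(\hat\theta,w)$. The influence function (IF), rescaled influence function (RIF) and leave-one-out (LOO) scores of sample $i$ are

$$A_i^{\rm IF}=-J_{\mathbf 1}^{-1}G(\hat\theta,\mathbf 1-e_i),\qquad A_i^{\rm RIF}=-J_{\mathbf 1-e_i}^{-1}G(\hat\theta,\mathbf 1-e_i),\qquad A_i^{\rm LOO}=\hat\theta(\mathbf 1-e_i)-\hat\theta .$$

Each method $\mathsf M\in\{{\rm IF},{\rm RIF},{\rm LOO}\}$ gives an additive prediction. The Newton step (NS) gives a non-additive one:

$$\hat\theta^{\mathsf M}_T=\hat\theta+\sum_i\zeta_iA_i^{\mathsf M},\qquad \hat\theta_T^{\rm NS}=\hat\theta-J_{\mathbf 1-\zeta}^{-1}G(\hat\theta,\mathbf 1-\zeta).$$

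For ERM these are the usual methods, except that the weights $\zeta_i$ center the scores and include the factor $n/(n-k)$ proposed in [RH26]. For SGD, the IF score is the derivative through training [HNM19, IE25], and the RIF score linearizes the leave-one-out dynamics as in [LRB23].

### 1.2 Our Results

Take any inputs $x_1,\dots,x_n$, and scale them by a common factor so that $\frac1n\sum_ix_ix_i^\top\preceq I$. Define the *effective dimension*

$$d=\max\{1,\ \max_i\|x_i\|^2\}.$$

For Gaussian inputs of dimension between $\log n$ and $n$, this is of the order of the dimension. For every dataset $d\le n$. When $d\asymp n$, a single sample can change its own prediction by a constant.

**Theorem 1.1 (Retraining is additive on every dataset; informal, see Theorem 1.7).** *Train a smooth deep network of any width by SGD with bounded total step size, or fit a smooth, strongly convex generalized linear model. Then dropping $T$ moves the parameters by $O(\sqrt{kd}/n)$, and the root mean square prediction errors are at most of the following orders.*

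| Method | Error |
|---|---|
| LOO | $kd/n^2$ |
| RIF and NS | $kd/n^2+\mu\sqrt{kd}/n$ |
| IF | $kd/n^2+k^{1/2}d^{3/2}/n^2$ |

*Here $\mu=O(d/n)$ is the largest RIF effect of one sample on another.*

The LOO bound is smaller than the scale of the effect by a factor $\sqrt{kd}/n\le\sqrt{k/n}$. So additivity holds when a small fraction of the data is dropped, even from a model that memorizes. When $d\ll n$, it holds even if half of the data is dropped, and IF suffices.

The second result concerns individual test predictions. Its case $r=2$ is a guarantee for the linear datamodels of [IPE+22].

**Theorem 1.2 (Interactions decay at every order; informal, see Theorem 1.8).** *In the same setting, fix $r\ge1$ and any test input with $\|x\|^2\le d$. The squares of all $r$-way interactions of training samples on the prediction at $x$ sum to $O((d/n)^r)$. Some polynomial in $\zeta$ of degree less than $r$ predicts the retrained output with mean squared error $O((kd/n^2)^r)$.*

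None of these rates can be improved.

**Theorem 1.3 (Matching lower bounds).** *Let $d$ divide $n$, and let $2\le r\le n/d$. There are instances of gradient descent that satisfy our assumptions with constants depending only on $r$, and have the following properties.*

1. *For some test prediction, every polynomial in $\zeta$ of degree less than $r$ has mean squared error at least $(kd/n^2)^r$. For $r=2$, every affine predictor of the parameters has root mean square error at least $kd/n^2$.*
2. *If $k\le d/4$, then in another instance $\mu=d/n$, and each of IF, RIF and NS has root mean square error at least $k^{1/2}d^{3/2}/(10n^2)$.*

Part 2 shows that the advantage of NS over IF, proved for Gaussian data in [RH26], does not hold on every dataset. It can disappear when samples are duplicated. The rate $kd/n^2$ for additivity survives.

### 1.3 Related Work and Previous State-of-the-Art

**History and Applications.** IF and NS go back to [Ham74] and [Pre81]. Sums of exact leave-one-out effects are studied in [KZC21, HBN+24], and RIF in [RH25]. Giordano et al. [GSL+19] give finite-sample IF bounds, with constants that grow with the dimension.

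**State-of-the-Art: Convex Models.** The closest work is that of Rubinstein and Hopkins [RH26]. For Gaussian logistic regression with $k,d\ll\sqrt n$, and uniformly random drop-sets of size $k$, they prove that the NS error is $\tilde\Theta(kd/n^2)$. They match this rate with an additive method, and they identify the term $k^{1/2}d^{3/2}/n^2$ in the IF error. Their rates use concentration of the third derivative of the average loss. On a general dataset this tensor can have norm of order $\sqrt d$, and an estimate through its norm is vacuous when $k$ and $d$ are proportional to $n$.

Under an incoherence condition, [RH25] compare RIF with NS on arbitrary sets of size up to about $n/\sqrt d$. For sub-Gaussian features with $d\asymp n$ and a strongly convex regularizer, [PAZ+26] obtain accurate Newton unlearning of nearly $n^{1/4}$ arbitrary samples.

**State-of-the-Art: Non-Convex Models.** Tong et al. [TZGM26] analyze single-sample TRAK scores for sub-Gaussian designs with well-conditioned Hessians. Deng et al. [DHJ+26] study the sources of error in trajectory-based attribution. Saunshi et al. [SGBA23] identify the residual of the best linear datamodel with the Fourier weight above degree one. They bound it through noise stability, which they estimate experimentally. Theorem 1.2 bounds this weight from the training rule itself. Gunn [Gun26] builds a deletion scheme on the assumption that the Taylor coefficients of retraining decay in Frobenius norm. Theorem 1.2 proves a discrete analogue at each fixed order, though without the uniformity in the order that his scheme needs.

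To our knowledge, no earlier result proves additivity on arbitrary data with $d$ comparable to $n$, even for logistic regression.

**Techniques We Borrow.** Like [RH26] and earlier analyses, we substitute a prediction into the training equations and bound the residual. We take the Fourier viewpoint from [SGBA23]. We also use the Efron–Stein inequality [ES81] and Schur's bounds on entrywise matrix products [HJ91]. The new step is an operator norm bound on the matrix of exact $r$-way interactions.

### 1.4 Formal Versions of Theorems 1.1 and 1.2

The parameter $\theta=(\theta_a)$ consists of finitely many Euclidean *blocks*. Sample $m$ sees $\theta$ through a finite vector $z_m(\theta)=(z_{mc}(\theta))_c$ of linear *readouts*. The training equations are

$$G_a(\theta,w)=\mathcal L_a(\theta)+\frac1n\sum_{m=1}^n w_m\,\psi_{ma}(z_m(\theta))\,x_{ma}=0 .$$

Here $\mathcal L_a$ is affine, $\psi_{ma}$ is smooth and scalar, and $x_{ma}$ has the dimension of $\theta_a$. We assume that $G(\hat\theta,\mathbf 1)=0$.

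A generalized linear model has one block and one readout $z_m=\langle x_m,\theta\rangle$, with $\psi_m=\ell_m'$. For a network, a block is one first-layer weight vector, or one deeper weight, at one time step.

**Assumption 1.4 (Normalization).** We have $1\le d\le n$. For all $a$ and $m$, $\|x_{ma}\|^2\le d$ and $\frac1n\sum_mx_{ma}x_{ma}^\top\preceq I$. Each $z_{mc}$ is a linear functional of a single block, of norm at most $\sqrt d$. For each $c$ there is a probability vector $(\nu_{cb})_b$ such that $\frac1n\sum_mz_{mc}(\theta)^2\le\sum_b\nu_{cb}\|\theta_b\|^2$ for all $\theta$.

For a family $\psi=(\psi_m)$ of functions and $q\ge0$, put

$$\|\psi\|_{(q)}=\sum_{c_1,\dots,c_q}\ \sup_{m,z}|\partial_{c_1}\cdots\partial_{c_q}\psi_m(z)| .$$

**Assumption 1.5 (Smoothness).** $\|(\psi_{ma})_m\|_{(q)}\le B_q$ for all $a$ and all $q\ge0$.

We write $B=\max(1,B_0,B_1,B_2)$.

**Assumption 1.6 (Stability).** There are $K\ge1$ and a row-stochastic matrix $\Gamma$ such that, for all $w\in[0,2]^n$, all $\theta,\theta'$ and all $a$,

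$$\|\theta_a-\theta_a'\|^2\le K^2\sum_b\Gamma_{ab}\|G_b(\theta,w)-G_b(\theta',w)\|^2 .$$

Convex ERM with ridge penalty $\lambda$ is stable with $K=\max(1,1/\lambda)$.

For a random parameter $y$, write $\|y\|_{L^2}=\max_a(\mathbb E\|y_a\|^2)^{1/2}$. Define

$$s_{\mathsf M}^2=p\sum_i\max_a\|A^{\mathsf M}_{ia}\|^2,\qquad \mu=\max_{m\ne i}\max_c|z_{mc}(A_i^{\rm RIF})| .$$

The number $s_{\mathsf M}$ is the scale of the predicted effect. With one block, $s_{\mathsf M}^2=(1-p)\,\mathbb E\|\hat\theta_T^{\mathsf M}-\hat\theta\|^2$.

**Theorem 1.7 (Main Result).** *Under Assumptions 1.4–1.6, $s_{\mathsf M}\le KB\sqrt{kd}/n$ and $\mu\le KBd/n$. There is $C=C(K,B)$ such that*

$$\begin{aligned}
\|\hat\theta_T-\hat\theta_T^{\rm LOO}\|_{L^2}&\le C\,\tfrac{\sqrt{kd}}n\,s_{\rm LOO},&
\|\hat\theta_T-\hat\theta_T^{\rm RIF}\|_{L^2}&\le C\big(\tfrac{\sqrt{kd}}n+\mu\big)s_{\rm RIF},\\
\|\hat\theta_T^{\rm NS}-\hat\theta_T^{\rm RIF}\|_{L^2}&\le C\,\tfrac{\sqrt{kd}}n\,s_{\rm RIF},&
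\|\hat\theta_T-\hat\theta_T^{\rm IF}\|_{L^2}&\le C\big(\tfrac{\sqrt{kd}}n+\tfrac dn\big)s_{\rm IF}.
\end{aligned}$$

A *measurement* is a function $f(\theta)=F(z_0(\theta))$ with $\|F\|_{(q)}\le B_q$ for $q\ge1$, where each coordinate of $z_0$ is a linear functional of one block, of norm at most $\sqrt d$. Given $w$ and $\epsilon$ with $w,w+\epsilon\in[0,2]^n$, let $w(R)=w+\sum_{i\in R}\epsilon_ie_i$. The *interaction* of a set $S$ is

$$D_Sf=\sum_{R\subseteq S}(-1)^{|S\setminus R|}f\big(\hat\theta(w(R))\big).$$

**Theorem 1.8 (Decay of Interactions).** *Under Assumptions 1.4–1.6, for each $r\ge1$ there is $C_r=C_r(K,B_0,\dots,B_{2^r})$ such that, for every measurement $f$ and all such $w$ and $\epsilon$,*

$$\sum_{|S|=r}(D_Sf)^2\le C_r(d/n)^r .$$

*For each $j\ge r$, some polynomial $P$ of degree less than $j$ satisfies*

$$\mathbb E\big(f(\hat\theta_T)-P(\zeta)\big)^2\le C_r\binom jr^{-1}\Big(\frac{kd}{n^2}\Big)^r .$$

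The constants for IF, RIF and NS are polynomial in $K$ and $B$. The LOO constant and each $C_r$ are polynomial in $K$ and the $B_q$ once $d/n$ is below an inverse polynomial in these quantities.

**Deep networks.** Consider a network with widths $W_1,\dots,W_{L-1}$ and $W_L=1$, given by

$$g^1_u=\langle\theta_u,x\rangle,\qquad g^l_u=\frac1{W_{l-1}}\sum_{u'}v^l_{uu'}\,\phi(g^{l-1}_{u'})\quad(2\le l\le L).$$

Its output is $g^L$. Assume that $\phi$ and the loss derivative $\ell'$ are bounded together with all their derivatives, uniformly in the label. This holds for $\tanh$ and the logistic loss. The first layer is initialized arbitrarily, and the other weights start in $[-1,1]$. We use the mean-field learning-rate multipliers: $W_1$ for the first layer and $W_lW_{l-1}$ for layer $l$.

Epoch $e$ of SGD partitions $[n]$ into fixed batches $I_t$, and step $t$ descends on $\frac{\eta_e}n\sum_{m\in I_t}w_m\ell_m$. The step sizes on the batch-averaged losses add up to $\tau=\sum_e\eta_e$. We scale the inputs so that $|I_t|^{-1}\sum_{m\in I_t}x_mx_m^\top\preceq I$ for every batch. For full-batch gradient descent this is just the scaling of Section 1.2.

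**Theorem 1.9 (Deep networks are smooth and stable).** *This training procedure can be written so that Assumptions 1.4–1.6 hold with $B_q\le{\rm poly}_q(\tau)$ and $K\le e^{{\rm poly}(\tau)}$. The polynomials depend only on $L$, $\phi$ and $\ell$. The final output at any $x$ with $\|x\|^2\le d$ is a measurement.*

**Local conditions.** As in [RH26], global stability can be replaced by a condition at $\hat\theta$.

**Theorem 1.10 (Local stability suffices).** *Keep Assumptions 1.4 and 1.5, and replace Assumption 1.6 by one of the following.*

1. *The observed run is linearly stable: $\|y_a\|^2\le K^2\sum_b\Gamma_{ab}\|(J_{\mathbf 1}y)_b\|^2$ for all $y$ and $a$. Put $k_0=c_0n/d$ with a sufficiently small $c_0=1/{\rm poly}(K,B)$.*
2. *Training minimizes $\frac1n\sum_iw_i\ell_i(\langle x_i,\theta\rangle)+\frac12\theta^\top\Lambda\theta$, with convex $\ell_i$ and $\Lambda\succeq0$. The Hessian at $\hat\theta$ remains at least $\lambda I$ when any $\varepsilon n$ or fewer of its summands are deleted. Put $k_0=c_0n$ with a sufficiently small $c_0=c_0(\lambda,\varepsilon,B)>0$.*

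*If $\max(1,k)\le k_0$, then Theorem 1.7 holds with the errors multiplied by $\mathbf 1\{|T|\le2k_0\}$. The stability constant is $2K$ in case 1 and $\max(1,2/\lambda)$ in case 2. In case 1, all constants are polynomial in $K$ and $B$.*

By the Chernoff bound, this event has probability at least $1-e^{-k_0/3}$. Case 1 covers the range $k,d\ll\sqrt n$ of [RH26] using the stability of a single training run. Case 2 needs no regularization.

## 2 Notation

**General Notation.** Put $h=d/n\le1$ and $\sigma^2=\mathbb E\zeta_i^2=p/(1-p)\le\min(1,2p)$. The $\zeta_i$ are independent and centered, with values in $\{1,-\sigma^2\}$. The letter $C$ denotes constants with the dependence allowed in the statement being proved. When the block $a$ is fixed, we write $\psi_m$ for $\psi_{ma}$, and $\beta_{c_1\cdots c_q}$ for the suprema that define $\|\psi\|_{(q)}$.

**Rescaling.** From here to the end of Section 4, we multiply $\theta$ and $G$ by $\sqrt n$ and keep the values of the readouts. Assumption 1.6 is unchanged. Let $U_a$ have rows $x_{ma}/\sqrt n$. Then

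$$G_a=\mathcal L_a(\theta)+U_a^\top\big(w_m\psi_{ma}(z_m)\big)_m,\qquad \|U_a^\top v\|\le\min\big(\|v\|_2,\sqrt h\|v\|_1\big).\tag{1}$$

Letting $\theta'\to\theta$ in Assumption 1.6 shows that every Jacobian $J=\partial_\theta G(\theta,w)$ satisfies

$$\|y_a\|^2\le K^2\sum_b\Gamma_{ab}\|(Jy)_b\|^2.\tag{2}$$

Applying the assumption to two solutions gives

$$\max_a\|\hat\theta_a(w)-\hat\theta_a(w')\|\le KB\min\big(\|w-w'\|_2,\sqrt h\|w-w'\|_1\big).\tag{3}$$

By (2), (3) and the implicit function theorem, $\hat\theta$ continues along the segment from $\mathbf 1$ to any $w\in[0,2]^n$. So $\hat\theta(w)$ exists, and it is unique by stability.

**Matrices.** We write $\|M\|$ for the operator norm, and ${\rm row}(M)$ and ${\rm col}(M)$ for the largest Euclidean norm of a row and of a column. If the columns are indexed by nonempty sets $S$, the *anchored norm* is

$${\rm anc}(M)=\max_i\Big(\sum_{S\ni i}\|M_{\cdot S}\|^2\Big)^{1/2}\ge{\rm col}(M).$$

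Given parameters $(y_S)$, let $Y_a$ have columns $y_{S,a}$, and let $Z_c$ have entries $z_{mc}(y_S)$. Assumption 1.4 gives

$${\rm row}(Z_c)\le\sqrt h\max_a\|Y_a\|,\qquad \mathsf N(Z_c)\le\max_a\mathsf N(Y_a)\quad\text{for }\mathsf N\in\{\|\cdot\|,\|\cdot\|_F,{\rm col},{\rm anc}\}.\tag{4}$$

Let $\circ$ be the entrywise product. Let $M\odot M'$ be the matrix with entry $M_{mj}M'_{mj'}$ in row $m$ and column $(j,j')$.

**Lemma 2.1.**

1. *If $|M|\le M'$ entrywise, then $\|M\|\le\|M'\|$.*
2. $\|M\circ M\|\le{\rm row}(M)\,{\rm col}(M)$.
3. $\|M\odot M'\|\le\|M\|\,{\rm row}(M')$, *and* ${\rm row}(M\odot M')\le{\rm row}(M)\,{\rm row}(M')$.
4. *If each column of $M$ has at most $r$ nonzero entries, then $\|M\|\le\sqrt r\,{\rm row}(M)$.*

*Proof.* Part 1 is immediate. Part 2 is Schur's test: the squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum. For part 3, the row bound is immediate, and

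$$\|(M\odot M')^\top v\|^2=\sum_{j'}\|M^\top(v\circ M'_{\cdot j'})\|^2\le\|M\|^2\,{\rm row}(M')^2\|v\|^2 .$$

For part 4, Cauchy–Schwarz gives $\|M^\top v\|^2\le r\sum_{m,j}v_m^2M_{mj}^2$. ∎

## 3 Proof of Theorem 1.8

Fix $w$ and $\epsilon$. Write $\theta(R)=\hat\theta(w(R))$ and $y_S=D_S\theta$, so that $\theta(R)=\sum_{Q\subseteq R}y_Q$. Let $Y_a^{(r)}$ and $Z_c^{(r)}$ be the matrices of the family $(y_S)_{|S|=r}$.

**Proposition 3.1.** *For every $r\ge1$ and every block $a$, uniformly in $w$ and $\epsilon$,*

$$\|Y_a^{(r)}\|\le Ch^{(r-1)/2},\qquad{\rm anc}(Y_a^{(r)})\le Ch^{r/2}.$$

The proof is by induction on $r$. A chain rule isolates the contribution of lower orders. Stability of the nonlinear equations then gives the anchored bound. Finally, we linearize at a point that does not depend on $S$ to obtain the operator bound.

Call a matrix $M$ with columns indexed by $j$-sets *small* if

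$$\|M\|\le Ch^{(j-1)/2},\qquad{\rm row}(M)\le Ch^{j/2},\qquad{\rm anc}(M)\le Ch^{j/2}.$$

By (4), the proposition at order $j$ implies that every $Z_c^{(j)}$ is small.

### 3.1 A Chain Rule for Interactions

Fix $a$ and $m$, and write $z_Q=z_m(y_Q)$ and $z(R)=z_m(\theta(R))$. Let $\Delta_v\psi(z)=\psi(z+v)-\psi(z)$. A *cover* of $S$ is a family $\mathcal Q=\{Q_1,\dots,Q_q\}$ of distinct nonempty sets with union $S$. It is *proper* if $S\notin\mathcal Q$. Put

$$\Delta_{\mathcal Q}\psi_m=\Delta_{z_{Q_1}}\cdots\Delta_{z_{Q_q}}\psi_m(z_\emptyset)=\int_{[0,1]^q}\nabla^q\psi_m\Big(z_\emptyset+\sum_lt_lz_{Q_l}\Big)[z_{Q_1},\dots,z_{Q_q}]\,dt.\tag{5}$$

We have $\psi_m(z(R))=\prod_{\emptyset\ne Q\subseteq R}(1+\Delta_{z_Q})\psi_m(z_\emptyset)$. Expanding this product and applying Möbius inversion shows that $D_S\psi_m$ is the sum of (5) over all covers of $S$.

Let $P_{mS}$ be the sum over the proper covers. It is zero when $|S|=1$. The remaining covers sum to $\Delta_{z_S}\prod_{\emptyset\neq Q\subsetneq S}(1+\Delta_{z_Q})\psi_m(z_\emptyset)$. Hence

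$$D_S\psi_m=P_{mS}+\psi_m(z(S))-\psi_m(z(S)-z_S)=P_{mS}+\nabla\psi_m(z_\emptyset)\cdot z_S+E_{mS},\tag{6}$$

where Taylor's theorem gives

$$|E_{mS}|\le\sum_{c,c'}\beta_{cc'}|z_{S,c}|\sum_{\emptyset\ne Q\subseteq S}|z_{Q,c'}|.\tag{7}$$

**Lemma 3.2.** *If $Z_c^{(j)}$ is small for all $c$ and all $1\le j<r$, then $P=(P_{mS})_{|S|=r}$ is small.*

*Proof.* Identify each $S$ with $[r]$ in increasing order. The number of covers of $[r]$ depends only on $r$, so it suffices to treat one proper cover $Q_1,\dots,Q_q$.

Fix readouts $\mathbf c=(c_1,\dots,c_q)$, put $M_l=Z_{c_l}^{(|Q_l|)}$, and let $\Pi^{\mathbf c}_{mS}=\prod_l(M_l)_{mQ_l}$. The sets $Q_l$ determine $S$, so $\Pi^{\mathbf c}$ is a column submatrix of $M_1\odot\dots\odot M_q$. Every $i\in S$ lies in some $Q_l$, so

$${\rm anc}(\Pi^{\mathbf c})^2\le\sum_l{\rm anc}(M_l)^2\prod_{l'\ne l}{\rm row}(M_{l'})^2 .$$

Since $\sum_l|Q_l|\ge r$, this inequality and Lemma 2.1(3) show that $\Pi^{\mathbf c}$ is small. By (5), $|\Delta_{\mathcal Q}\psi_m|\le\sum_{\mathbf c}\beta_{\mathbf c}|\Pi^{\mathbf c}_{mS}|$, and $\sum_{\mathbf c}\beta_{\mathbf c}\le B_q$. The row and anchored bounds follow.

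For the operator norm we must keep the signs. Freezing the derivative in (5) at $z_\emptyset$ gives the matrix $\sum_{\mathbf c}{\rm diag}_m(\partial_{\mathbf c}\psi_m)\,\Pi^{\mathbf c}$, whose norm is at most $Ch^{(r-1)/2}$. The error of freezing is entrywise at most

$$\sum_{\mathbf c,c'}\beta_{\mathbf cc'}\sum_l\big(z_{Q_l,c_l}^2+z_{Q_l,c'}^2\big)\prod_{l'\ne l}|z_{Q_{l'},c_{l'}}| .$$

By Lemma 2.1(2), each matrix of squares has norm at most $Ch^{|Q_l|}$. Absolute values do not change the row norms of the other factors. Parts 1 and 3 of Lemma 2.1 therefore bound the norm of the error by $Ch^{r/2}$. ∎

Let $\Psi^{(j)}=(D_S\psi_m)_{|S|=j}$. By (6),

$$|D_S\psi_m|\le|P_{mS}|+\sum_c\beta_c|z_{S,c}|.\tag{8}$$

Now assume Proposition 3.1 at all orders below $r$. By Lemma 3.2 and (8), the row and anchored norms of $\Psi^{(j)}$ are at most $Ch^{j/2}$ for $1\le j<r$. Also ${\rm row}(\Psi^{(0)})\le B$.

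### 3.2 The Anchored Bound

Let $|S|=r$. The weight $w_m(R)$ depends only on whether $m\in R$. Therefore

$$D_S(w_m\psi_m)=w_m(S)\,D_S\psi_m+V_{mS},\qquad V_{mS}=\mathbf 1_{m\in S}\,\epsilon_m\,D_{S\setminus m}\psi_m .$$

Apply $D_S$ to the identity $G_a(\theta(R),w(R))=0$, and use the first form of (6). Since $\mathcal L_a$ is affine, we get

$$G_a(\theta(S),w(S))-G_a(\theta(S)-y_S,w(S))=-U_a^\top\big(w(S)\circ P_{\cdot S}+V_{\cdot S}\big).\tag{9}$$

By (1), the right side has norm at most $2\|P_{\cdot S}\|+\sqrt{rh}\,\|V_{\cdot S}\|$.

In the sum $\sum_{S\ni i}\sum_mV_{mS}^2$, separate the terms with $m=i$ from the others. This gives

$${\rm anc}(V)^2\le4\,{\rm row}(\Psi^{(r-1)})^2+4\,{\rm anc}(\Psi^{(r-1)})^2\le Ch^{r-1},$$

where the second term is absent for $r=1$.

Apply Assumption 1.6 to (9) and sum over $S\ni i$. We obtain ${\rm anc}(Y_a^{(r)})\le Ch^{r/2}$. By (4) and (8), the same anchored bound holds for $Z_c^{(r)}$ and $\Psi^{(r)}$.

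### 3.3 The Operator Bound

Let $J=\partial_\theta G(\theta(\emptyset),w)$. The same computation with the second form of (6) gives

$$(Jy_S)_a=-U_a^\top\big(w\circ(P_{\cdot S}+E_{\cdot S})+V_{\cdot S}+V'_{\cdot S}\big),\qquad V'_{mS}=\mathbf 1_{m\in S}\,\epsilon_m\,D_S\psi_m .$$

We bound the operator norms of the matrices on the right. Lemma 3.2 handles $P$. Next, ${\rm row}(V)\le2\,{\rm row}(\Psi^{(r-1)})$ and ${\rm row}(V')\le2\,{\rm anc}(\Psi^{(r)})$. By Lemma 2.1(4), both $V$ and $V'$ have norm at most $Ch^{(r-1)/2}$.

For $E$ we use (7). Consider a term in which $Q\subsetneq S$ has size $j$ and a fixed position in $S$. For a unit vector $v$, Cauchy–Schwarz gives

$$\begin{aligned}\sum_S\Big(\sum_mv_m|z_{mc'}(y_Q)|\,|z_{mc}(y_S)|\Big)^2&\le\sum_{|Q|=j}\Big(\sum_mv_m^2z_{mc'}(y_Q)^2\Big)\Big(\sum_{S\supset Q}\sum_mz_{mc}(y_S)^2\Big)\\&\le{\rm row}(Z_{c'}^{(j)})^2\,{\rm anc}(Z_c^{(r)})^2\le Ch^{r}.\end{aligned}$$

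For the terms with $Q=S$, use $|z_{S,c}z_{S,c'}|\le z_{S,c}^2+z_{S,c'}^2$. Applying (2) to linear combinations of the $y_S$, we conclude that

$$\max_a\|Y_a^{(r)}\|\le Ch^{(r-1)/2}+C\max_c\|Z_c^{(r)}\circ Z_c^{(r)}\|.\tag{10}$$

The last term involves the norm that we are trying to bound. We handle it by switching on the increments gradually.

Replace $\epsilon$ by $t\epsilon$ for $t\in[0,1]$. Let $N(t)$ be the left side of (10), and let $Z(t)$ stand for $Z_c^{(r)}$. Inequality (10) holds for every $t$ with the same constants, and $N(0)=0$. For $t\le t'$, inequalities (3) and (4) give

$${\rm col}(Z(t))\le C\sqrt h,\qquad{\rm col}\big(Z(t')-Z(t)\big)\le C\sqrt h\,(t'-t),\qquad{\rm row}(Z(t))\le\sqrt h\,N(t).$$

Entrywise, $Z(t')^2\le2Z(t)^2+2(Z(t')-Z(t))^2$. So (10) and parts 1 and 2 of Lemma 2.1 yield a constant $C'$ with

$$N(t')\le C'h^{(r-1)/2}+C'N(t)+C'h\,(t'-t)\,N(t').$$

Divide $[0,1]$ into $\lceil2C'h\rceil$ equal steps. On each step the last term is at most $N(t')/2$, so

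$$N(t')\le2C'\big(h^{(r-1)/2}+N(t)\big).$$

There are at most $\lceil 2C'\rceil$ steps. Hence $N(1)\le Ch^{(r-1)/2}$, which proves Proposition 3.1. If $2C'h\le1$, one step suffices, and the constants remain polynomial. ∎

### 3.4 Concluding the Proof

Apply the expansion over covers to $f=F(z_0)$. By Proposition 3.1, each coordinate of $z_0$ satisfies $\sum_{|Q|=j}z_{0c}(y_Q)^2\le Ch^j$. The row estimate in the proof of Lemma 3.2 now applies to every cover, including $\{S\}$. It gives $\sum_{|S|=r}(D_Sf)^2\le C_rh^r$.

For the second claim, expand in the orthonormal basis of products:

$$f(\hat\theta_T)=\sum_R\hat f(R)\prod_{i\in R}\frac{\zeta_i}{\sigma}.$$

Take $w=\mathbf 1-\zeta$, and let $\epsilon_i$ be the change in $w_i$ when the membership of $i$ in $T$ is flipped. Then

$$D_Sf=\pm\big(p(1-p)\big)^{-r/2}\sum_{R\supseteq S}\hat f(R)\prod_{i\in R\setminus S}\frac{\zeta_i}\sigma .$$

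Squaring, taking expectations and summing over $S$ gives

$$\sum_R\binom{|R|}r\hat f(R)^2\le C_r(ph)^r .$$

Since $ph=kd/n^2$, the part of the expansion of degree less than $j$ is the required polynomial. ∎

## 4 Proof of Theorem 1.7

We show that each additive prediction nearly solves the retraining equations, and then apply stability. Fix a method, write $A_i=A_i^{\mathsf M}$, and put $\Phi^2=\sum_i\max_b\|A_{ib}\|^2$.

Fix a block $a$ and let $\hat z_m=z_m(\hat\theta)$. Split the change in $\psi_m$ into a linear part and a remainder:

$$g_m(v)=\nabla\psi_m(\hat z_m)\cdot v,\qquad\rho_m(v)=\psi_m(\hat z_m+v)-\psi_m(\hat z_m)-g_m(v).$$

We measure readouts in the Hilbert seminorm $|v|^2=\sum_c(\beta_c+\sum_{c'}\beta_{cc'})v_c^2$, whose weights sum to at most $2B$. By Cauchy–Schwarz, $|\nabla\psi_m\cdot v|\le\sqrt B|v|$ and $|\nabla^2\psi_m[v,v']|\le|v||v'|$ at every point. Hence $g_m$ and $\rho_m$ are $C$-Lipschitz, and

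$$|\rho_m(v)|\le|v|^2/2,\qquad|\rho_m(v+v')-\rho_m(v)-\rho_m(v')|\le|v||v'|.\tag{11}$$

For every $y$ and every vector $\zeta$,

$$G_a(\hat\theta+y,\mathbf 1-\zeta)=(J_{\mathbf 1}y)_a+U_a^\top\Big(-\zeta_m\psi_m(\hat z_m)-\zeta_mg_m(z_m(y))+(1-\zeta_m)\rho_m(z_m(y))\Big)_m.\tag{12}$$

Put $v_{mi}=z_m(A_i)$. By (12) with $\zeta=e_i$, the three kinds of scores solve

$$(J_{\mathbf 1}A_i)_a=U_a^\top\Big(\mathbf 1_{m=i}\big[\psi_i(\hat z_i)+\alpha_1g_i(v_{ii})\big]-\alpha_2\mathbf 1_{m\ne i}\,\rho_m(v_{mi})\Big)_m,\tag{13}$$

where $(\alpha_1,\alpha_2)$ is $(0,0)$ for IF, $(1,0)$ for RIF and $(1,1)$ for LOO.

### 4.1 No Sample Is Strongly Influenced

**Lemma 4.1.** *For every block $b$, we have $\|A_{ib}\|\le KB\sqrt h$, and the matrix with columns $A_{ib}$ has operator norm at most $C$. With $R_m^2=\sum_i|v_{mi}|^2$,*

$$R_m^2\le Ch,\qquad\sum_mR_m^2\le C\Phi^2,\qquad\sum_m|v_{mm}|^2\le Ch\Phi^2 .$$

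*Proof.* The column bound follows from (2) for IF and RIF, and from (3) for LOO.

For IF and RIF, the right sides of (13) are the columns of $U_a^\top$ times a bounded diagonal matrix. So (2) gives the operator bound. For LOO, it is Proposition 3.1 with $r=1$, $w=\mathbf 1$ and $\epsilon=-\mathbf 1$.

The first two displayed bounds now follow from (4). The third follows from $|z_{mc}(A_m)|\le\sqrt h\max_b\|A_{mb}\|$. ∎

In particular $|z_{mc}(A_i)|\le KBh$ for all $m$, $c$ and $i$. Undoing the rescaling gives the stated bounds on $\mu$ and $s_{\mathsf M}$.

### 4.2 Superposition at a Single Sample

**Lemma 4.2.** *Let $\rho$ satisfy (11). Let $\delta=\sum_i\zeta_iv_i$ for fixed vectors $v_i$, and put $R^2=\sum_i|v_i|^2$. Then*

$$\mathbb E|\delta|^4\le3\sigma^4R^4+\sigma^2\sum_i|v_i|^4,\qquad\mathbb E\Big(\rho(\delta)-\sum_i\zeta_i\rho(v_i)\Big)^2\le Cp^2R^4 .$$

*Proof.* For the first bound, expand the fourth power and use $\mathbb E\zeta_i^4\le\sigma^2$.

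For the second, let $X=\rho(\delta)-\sum_i\zeta_i\rho(v_i)$. Then $|\mathbb EX|=|\mathbb E\rho(\delta)|\le\sigma^2R^2/2$. Put $\delta'=\delta-\zeta_iv_i$. Changing $\zeta_i$ from $-\sigma^2$ to $1$ changes $X$ by

$$\partial_iX=\big[\rho(\delta'+v_i)-\rho(\delta')-\rho(v_i)\big]-\big[\rho(\delta'-\sigma^2v_i)-\rho(\delta')+\sigma^2\rho(v_i)\big].$$

By (11), $|\partial_iX|\le2|\delta'||v_i|+\sigma^2|v_i|^2$. The Efron–Stein inequality states that ${\rm Var}\,X\le p(1-p)\sum_i\mathbb E(\partial_iX)^2$. Since $\mathbb E|\delta'|^2\le\sigma^2R^2$, it gives ${\rm Var}\,X\le Cp^2R^4$. ∎

The second bound has no term of order $p$. This is why exact leave-one-out scores need no incoherence condition.

### 4.3 The Residual of the Prediction

Let $y=\sum_i\zeta_iA_i$, and let $\delta_m=\sum_{i\ne m}\zeta_iv_{mi}$, which is independent of $\zeta_m$. Substituting (13) into (12) gives

$$G_a(\hat\theta+y,\mathbf 1-\zeta)=U_a^\top({\rm I}+{\rm II}+{\rm III}+{\rm IV}),$$

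where

$$\begin{aligned}
{\rm I}_m&=-\zeta_mg_m(\delta_m),&{\rm III}_m&=(1-\zeta_m)\rho_m(\delta_m+\zeta_mv_{mm})-\rho_m(\delta_m),\\
{\rm II}_m&=\zeta_m(\alpha_1-\zeta_m)g_m(v_{mm}),&{\rm IV}_m&=\rho_m(\delta_m)-\alpha_2\sum_{i\ne m}\zeta_i\rho_m(v_{mi}).
\end{aligned}$$

We bound the four terms with Lemmas 4.1 and 4.2. Note that $\sum_mR_m^4\le Ch\Phi^2$.

**Term I.** The products $\zeta_m\zeta_i$ for distinct unordered pairs are orthogonal, and the rows of $U_a$ have norm at most $\sqrt h$. So

$$\mathbb E\|U_a^\top{\rm I}\|^2\le2\sigma^4h\sum_{m\ne i}g_m(v_{mi})^2\le Cp^2h\Phi^2 .$$

**Term II.** Write $\zeta_m(\alpha_1-\zeta_m)=\zeta_m(1-\zeta_m)-(1-\alpha_1)\zeta_m$. The first part has absolute value at most $4p$. The second parts are independent and centered. So

$$\mathbb E\|U_a^\top{\rm II}\|^2\le C\big(p^2+(1-\alpha_1)ph\big)\sum_m|v_{mm}|^2\le C\big(p^2h+(1-\alpha_1)ph^2\big)\Phi^2 .$$

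**Term III.** If $m\in T$, then ${\rm III}_m=-\rho_m(\delta_m)$. This case contributes at most $p\,\mathbb E|\delta_m|^4\le Cp^2R_m^4$ to the second moment. If $m\notin T$, then $\zeta_m=-\sigma^2$, and the Lipschitz bound gives $|{\rm III}_m|\le Cp(|\delta_m|^2+|v_{mm}|)$. So

$$\mathbb E\|{\rm III}\|^2\le Cp^2\sum_m\big(R_m^4+|v_{mm}|^2\big)\le Cp^2h\Phi^2 .$$

**Term IV.** For LOO, the second bound of Lemma 4.2 gives $\mathbb E\|{\rm IV}\|^2\le Cp^2h\Phi^2$. For IF and RIF, its first bound gives

$$\mathbb E\|{\rm IV}\|^2\le C\Big(p^2h+p\max_{m\ne i}|v_{mi}|^2\Big)\Phi^2 .$$

The maximum is at most $C\mu^2$ for RIF, and at most $Ch^2$ for IF.

Together these bounds show that, for every block $a$,

$$\mathbb E\|G_a(\hat\theta_T^{\mathsf M},\mathbf 1-\zeta)\|^2\le Cp\Phi^2\cdot\begin{cases}ph&\text{for LOO,}\\ph+\mu^2&\text{for RIF,}\\ph+h^2&\text{for IF.}\end{cases}$$

Apply Assumption 1.6 to $\hat\theta_T^{\mathsf M}$ and $\hat\theta_T$, and take expectations. This proves the three bounds against retraining.

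For the remaining bound, take the RIF scores. Then

$$J_{\mathbf 1-\zeta}(\hat\theta_T^{\rm RIF}-\hat\theta_T^{\rm NS})=J_{\mathbf 1-\zeta}\,y+G(\hat\theta,\mathbf 1-\zeta).$$

The right side is (12) without the terms $\rho_m$, so its block $a$ equals $U_a^\top({\rm I}+{\rm II})$. Inequality (2) and the bounds on Terms I and II finish the proof. ∎

## 5 Discussion and Limitations

The proofs give a reason for additivity. Training is nonlinear only through the readouts of individual samples. Stability bounds the operator norm of the influence matrix, so a random deletion moves each retained sample's readouts by only $O(\sqrt{kd}/n)$. A sample may have a large effect on itself, but this effect involves no second sample, and the LOO and RIF scores account for it.

**Limitations.** Our constants for networks grow at least exponentially with the total step size. Theorem 1.10(1) replaces this dependence by a polynomial in $B$ and the stability of the observed run, but only for $kd\ll n$. The bounds are uniform in the width for mean-field scaling only. They do not cover wide hidden layers with $1/\sqrt W$ initialization, or ReLU activations. The batch normalization forces a batch containing a largest input to have about $d$ samples or more. Finally, the prediction bounds concern random drop-sets. Appendix C shows that $n/d$ adversarial deletions can destroy additivity.

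**Future Directions.** Control of the growth of $C_r$ in $r$ would connect Theorem 1.8 to the assumption of [Gun26]. It would also be useful to extend Theorem 1.10(1) to $kd\ll n^2$.

## A Proof of Theorem 1.9

The appendices use the original scaling unless stated otherwise.

### A.1 SGD Is Stable

Consider parameter groups $\theta_j$. At step $t$ of epoch $e$ they are updated by

$$\theta_j^t=\theta_j^{t-1}-\frac{\eta_e}n\sum_{m\in I_t}w_m\,\chi_{mj}\big((\langle x_{mj'},\theta_{j'}^{t-1}\rangle)_{j'}\big)\,x_{mj}.\tag{14}$$

**Lemma A.1.** *Suppose that $\|x_{mj}\|^2\le d$, that $\sum_{m\in I_t}x_{mj}x_{mj}^\top\preceq|I_t|\,I$, and that $\|(\chi_{mj})_m\|_{(q)}\le b_q$. Then Assumptions 1.4–1.6 hold with $B_q=\tau b_q$ and $K=e^{2b_1\tau}$.*

*Proof.* The blocks are the pairs $(t,j)$ with $t\ge0$. Let $t(m,e)$ be the step at which epoch $e$ visits sample $m$. The readouts are $z_{m,(e,j)}=\langle x_{mj},\theta_j^{t(m,e)-1}\rangle$. Summing (14) over time gives the training equations

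$$G_{(t,j)}=\theta_j^t-\theta_j^{\rm init}+\frac1n\sum_mw_m\Big[\sum_{e:\,t(m,e)\le t}\eta_e\,\chi_{mj}(z_{m,(e,\cdot)})\Big]x_{mj}.$$

Assumption 1.5 follows from the triangle inequality. Assumption 1.4 holds because

$$\frac1n\sum_mz_{m,(e,j)}^2\le\sum_{t\text{ in epoch }e}\frac{|I_t|}n\,\|\theta_j^{t-1}\|^2 .$$

For stability, put $\gamma_t=\eta_e|I_t|/n$, so that $\sum_t\gamma_t=\tau$, and put $b_{jj'}=\sup_{m,z}|\partial_{j'}\chi_{mj}(z)|$. Let $u_j^t=\|\theta_j^t-\theta_j'^{\,t}\|$, and let $\bar u_j^t$ be the norm of block $(t,j)$ of $G(\theta,w)-G(\theta',w)$. We use the batch condition twice, once for the readouts and once for the sum over the batch. This gives

$$u_j^t\le\bar u_j^t+2\sum_{s\le t}\gamma_s\sum_{j'}b_{jj'}\,u_{j'}^{s-1}.$$

Thus $u\le\bar u+Mu$ for a fixed nonnegative nilpotent matrix $M$, and so $u\le(I-M)^{-1}\bar u$. By the discrete Grönwall inequality, the row sums of $(I-M)^{-1}$ are at most $e^{2b_1\tau}$. Normalize these rows to obtain $\Gamma$, and apply Jensen's inequality. ∎

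### A.2 Networks Are Smooth Uniformly in the Width

The groups are the first-layer vectors, with $x_{mj}=x_m$, and the individual deeper weights, with $x_{mj}=1$. The scaled backpropagation variables are

$$\delta^L=\ell'(g^L),\qquad\delta^l_{u'}=\phi'(g^l_{u'})\,\frac1{W_{l+1}}\sum_uv^{l+1}_{uu'}\,\delta^{l+1}_u .$$

SGD has the form (14), with $\chi=\delta_u^1$ for $\theta_u$ and $\chi=\delta_u^l\,\phi(g_{u'}^{l-1})$ for $v^l_{uu'}$.

We first bound the deeper weights, for any $w\in[0,2]^n$. The variable $\delta^L$ is bounded. A bound on $\delta^l$ over the whole run gives $|v^l|\le1+2\tau\|\phi\|_\infty\max|\delta^l|$, and this in turn bounds $\delta^{l-1}$. By downward induction, all deeper weights stay in $[-V,V]$ with $V={\rm poly}(\tau)$.

In the formulas for $\chi$ and for the output, replace each deeper weight $v$ by ${\rm clip}(v)$. Here ${\rm clip}$ is smooth, equals the identity on $[-V-1,V+1]$, is bounded by $V+2$, and has derivatives bounded independently of $V$. This changes no trajectory and no Jacobian along a trajectory. It therefore changes none of the predictions $\hat\theta_T^{\mathsf M}$ and $\hat\theta_T^{\rm NS}$.

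Each coordinate function has $\|\cdot\|_{(1)}=1$, and its higher seminorms vanish. The functions $\chi$ and the output are built from coordinates in $O(L)$ rounds of three operations:

- composing with a function that is bounded together with its derivatives;
- multiplying two bounded functions;
- averaging.

The first two operations increase the seminorms $\|\cdot\|_{(q)}$ at most polynomially, by the Faà di Bruno and Leibniz formulas. Averaging does not increase them, whatever the number of terms. So $b_q\le{\rm poly}_q(\tau)$ independently of the widths, and the output is a measurement. Lemma A.1 completes the proof. ∎

## B Proof of Theorem 1.10

Define

$$\mathcal W=\{w\in[0,2]^n:\|w-\mathbf 1\|_1\le4k_0\},\qquad\mathcal B=\{\theta:\max_a\|\theta_a-\hat\theta_a\|\le r_0\}.$$

The set $\mathcal W$ contains every $\mathbf 1-te_i$ with $t\in[0,1]$. It contains $\mathbf 1-\zeta$ when $|T|\le2k_0$, since $\|\zeta\|_1\le|T|+2k$. We first choose $r_0$ so that Assumption 1.6 holds on $\mathcal B\times\mathcal W$.

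**Case 1.** Take $r_0=c_1/\sqrt d$, so that on $\mathcal B$ every readout is within $c_1$ of its value at $\hat\theta$. In this case we use the scaling and notation of Section 4. For $\theta,\theta'\in\mathcal B$ and $y=\theta-\theta'$,

$$G_a(\theta,w)-G_a(\theta',w)=(J_{\mathbf 1}y)_a+U_a^\top(\xi+\xi'),$$

where $|\xi_m|\le Cc_1|z_m(y)|$ and $|\xi'_m|\le C|w_m-1|\,|z_m(y)|$. We have $h\|w-\mathbf 1\|_2^2\le4c_0$. So (1) and Cauchy–Schwarz give

$$\|U_a^\top(\xi+\xi')\|^2\le C(c_1^2+c_0)\sum_m|z_m(y)|^2\le C(c_1^2+c_0)\sum_b\Pi_{ab}\|y_b\|^2 ,$$

for a fixed row-stochastic matrix $\Pi$.

Let $u=(\|y_a\|^2)_a$, and let $\bar u$ list the squared block norms of $G(\theta,w)-G(\theta',w)$. For $c_0,c_1\le1/{\rm poly}(K,B)$, linear stability gives

$$u\le2K^2\Gamma\bar u+\tfrac12\Gamma\Pi u .$$

Iterating gives $u\le4K^2\Gamma'\bar u$, where $\Gamma'=\sum_{j\ge0}2^{-j-1}(\Gamma\Pi)^j\Gamma$ is row-stochastic and does not depend on $w$.

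**Case 2.** Put $t=\lambda/(4B)$ and $r_0=t\sqrt{\varepsilon/2}$, and take $c_0\le t\varepsilon/8$. Let $(\theta,w)\in\mathcal B\times\mathcal W$. At most $\varepsilon n/2$ samples have $|\langle x_i,\theta-\hat\theta\rangle|>t$, and at most $\varepsilon n/2$ have $|w_i-1|>t$. Their terms in the Hessian are positive semidefinite. Every other sample satisfies

$$w_i\ell_i''(\langle x_i,\theta\rangle)\ge\ell_i''(\langle x_i,\hat\theta\rangle)-2Bt .$$

Hence the Hessian is at least $(\lambda-2Bt)I=\lambda I/2$ on $\mathcal B$. This gives stability with constant $2/\lambda$.

**Localization.** By (3), any solution in $\mathcal B$ with weights in $\mathcal W$ lies within distance

$$C\min\big(k_0\sqrt d/n,\ \sqrt{k_0/n}\big)\tag{15}$$

of $\hat\theta$. In both cases this is at most $r_0/2$ when $c_0$ is small. So the continuation argument of Section 2 stays inside $\mathcal B$, and it produces a solution for every $w\in\mathcal W$. For SGD this solution is the actual run. For convex ERM it is the unique minimizer. In other cases we take it as the definition of $\hat\theta(w)$.

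Lemma 4.1, including the case of Proposition 3.1 that it uses, invokes stability only at the weights $\mathbf 1-te_i$ and their solutions. It therefore remains valid, with constants that do not grow as $c_0$ decreases. Its column and operator bounds place each additive prediction within distance (15) of $\hat\theta$ whenever $\mathbf 1-\zeta\in\mathcal W$. For small $c_0$, these predictions lie in $\mathcal B$.

The residual estimates of Section 4.3 make no further use of stability. The final applications of Assumption 1.6 and (2) are valid on the event $|T|\le2k_0$. In case 1, $k_0\ge1$ forces $d/n\le c_0$, so all constants are polynomial. ∎

## C Proof of Theorem 1.3

Split the samples into $d$ groups of size $g=n/d=1/h$, and give group $j$ the input $\sqrt d\,e_j$. Then $\frac1n\sum_ix_ix_i^\top=I$. Run full-batch gradient descent from zero, with step size one, on the loss $\ell(\langle x,\theta\rangle)$. The prediction $z=\sqrt d\,\theta_j$ on group $j$ evolves by

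$$z\leftarrow z-(1-u)\,\ell'(z),\qquad u=h\sum_{i\text{ in group }j}\zeta_i\in[-1,1].$$

We specify $\ell'$ on $[-1,3]$, which contains all points where it is evaluated, and extend it smoothly with compact support. Lemma A.1 then verifies our assumptions.

**Part 1.** Take $\ell'(z)=z-1$. After $r$ steps, $z=1-u^r$. Each $r$-subset of the group has a Fourier coefficient of absolute value $r!\,h^r\sigma^r$. So the mean squared error of every polynomial of degree less than $r$ is at least

$$\binom gr(r!)^2h^{2r}\sigma^{2r}\ge\frac{(r!)^2}{r^r}(ph)^r\ge(ph)^r .$$

The squared parameter error is the average of the squared prediction errors over the $d$ groups. With $r=2$, this gives the bound for affine predictors of the parameters.

The instance with $r=2$ also shows that additivity can fail for adversarial sets. Deleting one whole group changes its prediction by $-1$, whereas its leave-one-out effects sum to $-gh^2=-d/n$.

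**Part 2.** Take $\ell'(z)=-(1-z)^2$ and run two steps. The first gives $z=1-u$, and the second gives $z=1-u+(1-u)u^2$. Since $\ell'(1)=\ell''(1)=0$, all of IF, RIF and NS predict $1-u$, and $\mu=h$.

Suppose $k\le d/4$, which means $gp\le1/4$. With probability at least $3gp/4$, exactly one sample of a given group is dropped. In that case $u=h(1-(g-1)\sigma^2)\in[h/2,h]$, and $1-u\ge1/2$. The error is then at least $h^2/8$. Hence the mean squared parameter error is at least

$$\frac{3gp}4\cdot\frac{h^4}{64}\ge\frac{ph^3}{100}=\frac{kd^3}{100\,n^4}.\qquad∎$$
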